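# Minimax Regret in Reverse Causal Performative Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive model changes what agents gain from their actions, and so changes the data on which it is evaluated. In the reverse causal model of Bracale, Maity, Sun and Banerjee, the action probabilities are an unknown monotone function of known benefits. For two actions and a smooth cost distribution, those authors obtain regret $\widetilde O(M^{3/4})$ after $M$ deployments using isotonic regression. We show that the minimax regret for two actions is $\Theta(M^{2/3})$, with no logarithmic factor and no condition on the cost distribution. For any finite number of actions we obtain $\widetilde O(M^{(d+1)/(d+2)})$, where $d$ is the dimension spanned by the benefit differences. This bound needs no continuity for finite model classes. For infinite classes, a Hölder exponent enters only the logarithmic factor. We prove that the regret exponent is optimal over monotone maps for every $d$, and over populations of utility maximizers whenever there are at least $2d$ actions.

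## 1 Introduction

A firm that changes its hiring rule also changes the return to acquiring skills, and with it the pool of applicants. To find a good rule, the firm must learn this response by deploying rules, and it pays for every poor rule that it tries. This is a regret minimization problem in *performative prediction* (Perdomo et al., 2020).

Bracale et al. (2025) study the case in which a model $\theta\in\Theta$ affects the data $Z$ only through an action $A$ from a finite set $\mathcal A$:
$$\mathcal D(\theta)=\mathcal D_A(\theta)\times\mathcal D(Z\mid A).\tag{1}$$
In their microfoundation, an agent weighs known benefits against private random costs and chooses
$$A=\operatorname*{argmax}_{a\in\mathcal A}\ B_a(\theta)-C_a.\tag{2}$$

Their main theorem concerns two actions. If $\mathcal D_A$ can be estimated uniformly at rate $(\log n/n)^\eta$, then alternating exploration and exploitation has regret $O_P(M^{1/(1+\eta)}\log^\eta M)$. For a $\beta$-smooth cost distribution, the exponent is $(2\beta+1)/(3\beta+1)$. It equals $3/4$ at $\beta=1$, always exceeds $2/3$, and tends to one as $\beta\to0$. They give no regret bound for three or more actions and no lower bound.

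We use monotonicity in place of smoothness. Our contributions are as follows.

1. In Section 3 we learn the distribution map on an arbitrary finite set of models while deploying only models from that set. The cost depends on the number of distinguishable responses that the set induces. This number need not be known.
2. In Section 4 we prove regret $O(M^{2/3})$ for two actions, with a universal constant (Theorem 1). This improves the bound above for every $\beta$, and also at the parametric rate $\eta=1/2$.
3. In Section 5 we prove regret $\widetilde O(M^{(d+1)/(d+2)})$ for any number of actions, where $d\le|\mathcal A|-1$ is the rank of the benefits (Theorem 2). It follows from a finer, instance-dependent bound. For finite $\Theta$, the learner need not know $\mathcal D(Z\mid A)$.
4. In Section 5.1 we prove matching lower bounds (Theorem 3). In particular, even under (2), the optimal exponent tends to one as the number of actions grows.

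### 1.1 Related work

Jagadeesan et al. (2022) bound performative regret for Lipschitz distribution maps through a zooming dimension, following Kleinberg et al. (2008). We borrow their device of evaluating many models on data collected under one model. Methods of this kind need a known metric, and adaptation to unknown smoothness is impossible in general (Locatelli and Carpentier, 2018). For an $\alpha$-Hölder map, discretizing the benefit space gives exponent $(d+\alpha)/(d+2\alpha)$. Our exponent is smaller for every $\alpha<1$.

The exponent $2/3$ is known for posted prices (Kleinberg and Leighton, 2003) and for contracts with two actions (Poiani et al., 2026). Both problems have a specific objective. Theorem 1 allows arbitrary bounded losses on a model class of any dimension.

The closest result for vector responses is due to Ai et al. (2026). Using revealed preference, they show that online contract design with $m$ outcomes has minimax exponent $m/(m+1)$, even when responses are discontinuous. Their learner maximizes profit and may post every bounded contract. Ours has an arbitrary loss, is confined to an arbitrary set of benefit vectors, and adapts to the complexity of the responses. Their responses need not satisfy our monotonicity condition, so neither result contains the other. Dey et al. (2026) obtain the exponent $(d+1)/(d+2)$ for coordinatewise monotone rewards, in a setting where the argument of the monotone function is a random context.

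For objectives built from a multivariate c.d.f. that may be queried anywhere, Castiglioni et al. (2026a) obtain exponent $3/4$ in every dimension. They later obtain $7/10$ in dimension two (2026b) and $2/3$ for bilateral trade (2026c). They identify learning on a restricted query set as the main obstacle. Each action probability under (2) is a multivariate c.d.f., so one might expect a dimension-free exponent here too. Theorem 3 rules this out for general model classes, even when the action is observed.

## 2 The reverse causal model

Let $\mathcal A=\{0,\dots,K-1\}$ with $K\ge2$, and write $p(\theta)=\mathcal D_A(\theta)$ for the vector of action probabilities.

**Assumption 1 (Reverse causal model).** Equation (1) holds. The learner knows $\Theta$, the benefits $B:\Theta\to\mathbb R^K$, and the loss $\ell(\theta;z)\in[0,1]$. In round $m$ it deploys $\theta_m$ and observes one fresh draw $(A_m,Z_m)\sim\mathcal D(\theta_m)$.

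**Example 1 (Coate–Loury model).** In the labor market of Coate and Loury (1993), extended to $K$ skill levels, a worker pays $C_a$ for skill level $a$ and then receives a score $X\in[0,1]$. A firm hires at wage $\omega$ when $X>\theta$. Thus $\Theta=[0,1]$ and $B_a(\theta)=\omega\Pr(X>\theta\mid A=a)$.

### 2.1 Performative risk and regret

Let $\ell_a(\theta)=\mathbb E[\ell(\theta;Z)\mid A=a]$. Define
$$\mathrm{PR}(\theta)=\sum_a p_a(\theta)\ell_a(\theta),\qquad \mathrm{PR}^\star=\inf_{\theta\in\Theta}\mathrm{PR}(\theta),\qquad \mathrm{Reg}(M)=\sum_{m=1}^M\{\mathrm{PR}(\theta_m)-\mathrm{PR}^\star\}.$$
We bound $\mathbb E\,\mathrm{Reg}(M)$. Since regret is nonnegative, our upper bounds also hold in the $O_P$ sense.

### 2.2 Microfoundations and monotone distribution maps

**Assumption 2 (Monotone map).** We have $p(\theta)=F(B(\theta))$ for an unknown map $F$ from $\mathbb R^K$ to the probability simplex. For every $a$ and all $x,y\in\mathbb R^K$,
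$$x_a-x_{a'}\ge y_a-y_{a'}\ \text{ for all }a'\quad\Longrightarrow\quad F_a(x)\ge F_a(y).\tag{3}$$

This is the coordinatewise monotonicity behind the estimator of Bracale et al. (2025, Section 3). Equivalently, $F$ is unchanged by adding a constant to all coordinates, and $F_a$ is nonincreasing in $x_{a'}$ for each $a'\ne a$.

We call $F$ a *random-cost map* if it arises from (2) for some joint law of the costs, with ties broken by a fixed order. Every random-cost map satisfies (3), because an action that wins at $y$ still wins at $x$. The converse fails for $K\ge3$: a smooth random-cost map has a symmetric Jacobian (McFadden, 1981), which (3) does not require. We therefore treat both classes.

Write $b_{aa'}=B_a-B_{a'}$. The *benefit rank* is the dimension of the affine hull of $\{(b_{a0}(\theta))_{a\in\mathcal A}:\theta\in\Theta\}$. It is at most $K-1$, whatever the dimension of $\Theta$.

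## 3 Learning the agents' actions on an arbitrary set of models

Without continuity, nearby benefits need not produce similar responses. We need another way to infer the response to a model that has not been deployed.

Say that a finite nonempty set $Q\subseteq\Theta$ *encloses* $\theta$ if
$$b_{aa'}(\theta)\ge\min_{\psi\in Q}b_{aa'}(\psi)\quad\text{for every ordered pair }a\ne a'.$$

**Lemma 1.** Let $\pi$ be a probability vector with $\|p(\psi)-\pi\|_\infty\le\delta$ for all $\psi\in Q$. If $Q$ encloses $\theta$, then $\mathrm{TV}(p(\theta),\pi)\le K(K-1)\delta$.

All proofs are in Appendix A. The idea here is that (3) bounds the probability of each competing action from above, and the probabilities sum to one.

We now group deployed models by their observed responses, and resolve every model enclosed by a group. Querying a random unresolved point and inferring others is an idea from active learning (Kane et al., 2017).

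**Algorithm 1 (Learning responses by enclosure).** The inputs are a finite set $S\subseteq\Theta$, an accuracy $\delta$, and a batch size $n$.

1. Set $P=\emptyset$ and $U=S$.
2. While $U\ne\emptyset$:
   - Draw a model uniformly from $U$, deploy it $n$ times, and add it to $P$.
   - For $\phi\in P$, let $\widehat p(\phi)$ be the action frequencies in its batch. Set $Q_\phi=\{\psi\in P:\|\widehat p(\psi)-\widehat p(\phi)\|_\infty\le3\delta\}$.
   - Remove from $U$ every $\theta$ enclosed by some $Q_\phi$, and record one such $\phi$ as its proxy $\phi(\theta)$.
3. For $\theta\in S$, return the average $\widehat{\mathrm{PR}}(\theta)$ of $\ell(\theta;Z)$ over the batch of $\phi(\theta)$.

A deployed model is enclosed by its own group, so the algorithm terminates.

Let $\mathcal N(S,\delta)$ be the least number of parts in a partition of $S$ such that $\|p(\theta)-p(\theta')\|_\infty\le\delta$ within each part.

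**Proposition 1.** There is an event $\mathcal E$ of probability at least $1-2|S|(K+|S|)e^{-2n\delta^2}$ on which
$$\max_{\theta\in S}|\widehat{\mathrm{PR}}(\theta)-\mathrm{PR}(\theta)|\le5K^2\delta.$$
Moreover, the final set $P$ satisfies
$$\mathbb E\big[|P|\mathbf 1_{\mathcal E}\big]\le2K^2\log_2(2|S|)\,\mathcal N(S,\delta).$$

### 3.1 The number of distinguishable responses

**Lemma 2.** Let $0<\delta\le1$ and $1\le d\le K-1$.

(a) If the benefit rank is at most $d$, then $\mathcal N(\Theta,\delta)\le(\Gamma_K/\delta)^d$, where $\Gamma_K\ge1$ depends only on $K$.

(b) If $F$ is also a random-cost map, then $\mathcal N(\Theta,\delta)\le(60K^2/\delta)^d$.

(c) If $\Theta$ is a union of $s$ real intervals, on each of which every $b_{aa'}$ is monotone, then $\mathcal N(\Theta,\delta)\le sK/\delta$.

None of these bounds requires continuity of $F$ or boundedness of $B$.

## 4 Design for deploying models under binary actions

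Let $K=2$ and $b=b_{10}$. Then $p_1(\theta)=G(b(\theta))$ for an unknown nondecreasing function $G$. As in Bracale et al. (2025), we take $\ell_0$ and $\ell_1$ to be known in this section. We assume that
$$\mathcal T=\{(b(\theta),\ell_0(\theta),\ell_1(\theta)):\theta\in\Theta\}\subset\mathbb R^3$$
is compact. This condition involves only known quantities, and ensures that the extrema below are attained.

Put $R(\theta,q)=(1-q)\ell_0(\theta)+q\ell_1(\theta)$. Fix a target risk $t$ and an integer $J\ge1$. For each $q\in\{0,1/J,\dots,1\}$, select

- a maximizer of $b$ over $\{\theta:R(\theta,q)\le t,\ \ell_1(\theta)\le\ell_0(\theta)\}$;
- a minimizer of $b$ over $\{\theta:R(\theta,q)\le t,\ \ell_1(\theta)\ge\ell_0(\theta)\}$.

Empty sets are skipped. Let $H(t,J)$ be the set of selected models, so that $|H(t,J)|\le2(J+1)$.

**Lemma 3.** If $t>\mathrm{PR}^\star+1/J$, then $H(t,J)$ contains a model with risk at most $t$.

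### 4.1 Sequential method with growing episodes

If $\mathrm{PR}^\star$ were known, Lemma 3 would reduce the problem to $O(1/\varepsilon)$ models at accuracy $\varepsilon$. Trying every target would require $O(1/\varepsilon^2)$ models. We avoid this by using fine grids near the current estimate of $\mathrm{PR}^\star$ and coarser grids farther away.

Within an episode we run MOSS. On $n$ arms with losses in $[0,1]$, its expected regret over $T$ rounds is at most $49\sqrt{nT}$ (Audibert and Bubeck, 2009).

**Algorithm 2 (Sequential design for two actions).** Set $u_0=0$ and $J_j=2^{j+4}$. In episode $k=1,2,\dots$:

1. Form
$$H_k=\bigcup_{j=0}^k\ \bigcup_{i=-18}^{18}H(u_{k-1}+i/J_j,\ J_j).$$
2. Run MOSS on $H_k$ for $8^k$ rounds, using the realized losses $\ell(\theta_m;Z_m)$.
3. Let $u_k$ be the average realized loss in this episode.

**Theorem 1.** There is a universal constant $c$ such that, for every nondecreasing $G$ and every $M\ge1$, Algorithm 2 satisfies
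$$\mathbb E\,\mathrm{Reg}(M)\le cM^{2/3}.$$

**Remark 1.** Algorithm 2 needs neither the horizon nor the agents' actions. If actions are observed, it can use $\ell_{A_m}(\theta_m)$ as the realized loss, and then only the conditional means $\ell_a$ need be bounded.

**Remark 2.** Suppose $\mathcal T$ is only bounded and $G$ is Hölder with unknown parameters. Form $H_k$ in the closure of $\mathcal T$, and replace each selected triple by that of a model within distance $e^{-8^k}$. By continuity the closure has the same optimal risk, and the replacement changes risks by $O(2^{-k})$. The proof still gives $O(M^{2/3})$, with a constant depending on the Hölder parameters.

## 5 Regret analysis for a general number of actions

Let $\Theta$ be finite and put $\Lambda=\log(2KM|\Theta|)$. Algorithm 1 deploys only models from its input set, so it can be combined with successive elimination (Even-Dar et al., 2006).

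**Algorithm 3 (Sequential elimination by enclosure).** Set $S_1=\Theta$. In episode $k=1,2,\dots$, until $M$ rounds have elapsed:

1. Run Algorithm 1 on $S_k$ with $\delta_k=2^{-k}/(5K^2)$ and $n_k=\lceil\Lambda/\delta_k^2\rceil$.
2. Set $S_{k+1}=\{\theta\in S_k:\widehat{\mathrm{PR}}(\theta)\le\min_{S_k}\widehat{\mathrm{PR}}+2\cdot2^{-k}\}$.

Write $\Theta_k=\{\theta:\mathrm{PR}(\theta)\le\mathrm{PR}^\star+8\cdot2^{-k}\}$ for the near-optimal models at scale $k$.

**Theorem 2.** Under Assumptions 1 and 2, for every integer $k_0\ge0$, Algorithm 3 satisfies
$$\mathbb E\,\mathrm{Reg}(M)\le1+4M2^{-k_0}+1200K^6\Lambda^2\sum_{k=1}^{k_0}2^k\,\mathcal N(\Theta_k,\delta_k).\tag{4}$$
In particular, if the benefit rank is at most $d$, where $1\le d\le K-1$, then
$$\mathbb E\,\mathrm{Reg}(M)\le c_K\,\Lambda^{2/(d+2)}M^{(d+1)/(d+2)}.\tag{5}$$
Here $c_K$ depends only on $K$. For random-cost maps one may take $c_K=cK^4$ with $c$ universal.

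Inequality (4) is a zooming bound in the unknown distance $\|p(\theta)-p(\theta')\|_\infty$. It therefore gives a covering-number bound for every metric in which $p$ is Lipschitz, although the algorithm is given no metric. The algorithm uses the benefits only through the orderings of $\Theta$ by the functions $b_{aa'}$, and it does not use $\mathcal D(Z\mid A)$.

**Corollary 1 (Infinite model classes).** Let $\Theta$ be arbitrary and the $\ell_a$ known. Suppose that $\|B(\theta)\|_\infty\le L$ and $\mathrm{TV}(F(x),F(y))\le L\|x-y\|_\infty^\alpha$, for known $L\ge1$ and $\alpha\in(0,1]$. Then Algorithm 3, run on a suitable finite subclass, satisfies (5) up to an additive $2$, with $\Lambda=O(K\alpha^{-1}\log(2LM))$.

**Example 2 (Coate–Loury model).** Suppose the score densities in Example 1 have monotone likelihood ratios. Any two of them cross at most once, so each $b_{aa'}$ changes direction at most once. Lemma 2(c) then applies with $s\le K^2$. Under the conditions of Corollary 1, inequality (4) gives regret $\widetilde O(M^{2/3})$ for any fixed number of skill levels, even if the benefit rank is $K-1$.

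### 5.1 Lower bounds

In the next theorem, a *problem* specifies $\Theta$, $B$, $\ell$ and $\mathcal D(Z\mid A)$. It may depend on $M$, and it is fully known to the learner.

**Theorem 3.** Let $M\ge1$ and $1\le d\le K-1$. In each case below there is a problem with $K$ actions, benefit rank $d$ and $|\Theta|\le5^dM$ on which every algorithm has at least the stated expected regret for some map in the stated class. The constant $c'_K>0$ depends only on $K$.

(a) For monotone maps with a Lipschitz constant depending only on $K$, the bound is $c'_KM^{(d+1)/(d+2)}$.

(b) If $K\ge2d$, then for random-cost maps with absolutely continuous costs, the bound is $c'_KM^{(d+1)/(d+2)}$.

(c) If $K\ge2d$ and $0<\alpha\le1$, then for random-cost maps in which every $C_a-C_{a'}$, $a\neq a'$, has an $\alpha$-Hölder c.d.f. with constant $5$, the bound is
$$c'_KM^{(d+1+d\alpha)/(d+2+2d\alpha)}.$$

For $K=2$, the maps constructed in (a) are random-cost maps. Theorem 1 is therefore optimal up to a constant, even for a Lipschitz cost c.d.f. For model classes of size polynomial in $M$, parts (a) and (b) match (5) up to a factor of order $\log^{2/(d+2)}M$. Part (c) shows that, when $K\ge 2d$, no smaller exponent holds for all Hölder cost distributions.

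The difficulty in (b) is that changing the costs of a group of agents normally changes the response to many models at once. We construct a population whose response depends only on the marginal laws of $d$ private thresholds. The thresholds can then be coupled so that mass of order $1/N$ surrounds any chosen point of an $N^d$ grid, with no observable effect. Reweighting that mass by a parity changes the response at the chosen point alone.

Finally, Theorem 1 does not extend to three actions without some condition on the size of $\Theta$ or the continuity of $F$.

**Proposition 2.** Let $K=3$, $\Theta=[0,1]$, $B(\theta)=(-\theta,0,\theta)$, $Z=A$ and $\ell(\theta;a)=\mathbf 1\{a\ne1\}$. For every $M$ and every algorithm, some random-cost map gives $\mathbb E\,\mathrm{Reg}(M)\ge M/2$.

## 6 Conclusions

Monotonicity suffices for low regret in reverse causal performative prediction. With two actions the minimax regret is $\Theta(M^{2/3})$. Over monotone maps of benefit rank $d$, on model classes of polynomial size, the minimax exponent is $(d+1)/(d+2)$. With $K$ actions and no rank restriction, it is $K/(K+1)$.

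*What remains open?* For random-cost maps our exponents match only when $K\ge2d$. Without a rank restriction, the exponent lies between $1-1/(\lfloor K/2\rfloor+2)$ and $1-1/(K+1)$, and we do not determine it for $K\ge3$. We also leave open the exact logarithmic factor in (5). We do not exploit smoothness of order greater than one, which is known to help in pricing (Wang et al., 2021). Our results concern regret, and do not address the relative efficiency of the design density that Bracale et al. (2025) also study.

# Supplementary Materials

## A Proofs

### Proof of Lemma 1

Fix an action $a$. For each model $\psi$, let $x^\psi=B(\psi)-B_a(\psi)\mathbf 1$, so that $F(x^\psi)=p(\psi)$. Let $z$ be the coordinatewise maximum of the $x^\psi$ over $\psi\in Q$.

Enclosure gives $x^\theta\le z$, and $x^\theta_a=z_a=0$. Hence (3) gives $p_a(\theta)\ge F_a(z)$.

For each $a'\ne a$, choose $\psi\in Q$ with $x^\psi_{a'}=z_{a'}$. Since $x^\psi\le z$, condition (3) gives $F_{a'}(z)\le p_{a'}(\psi)\le\pi_{a'}+\delta$. Therefore
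$$p_a(\theta)\ge1-\sum_{a'\ne a}(\pi_{a'}+\delta)=\pi_a-(K-1)\delta.$$
The claim follows from $\mathrm{TV}(p(\theta),\pi)=\sum_a(\pi_a-p_a(\theta))_+$. ∎

### Proof of Proposition 1

Each model is deployed for at most one batch. We may therefore draw a batch for every $\phi\in S$ in advance, independently of the algorithm's random choices, and reveal it upon deployment.

Let $\mathcal E$ be the event that, for all $\phi,\theta\in S$,

- $\|\widehat p(\phi)-p(\phi)\|_\infty\le\delta$;
- the average of $\ell(\theta;Z)$ over the batch of $\phi$ is within $\delta$ of its mean $\sum_ap_a(\phi)\ell_a(\theta)$.

Hoeffding's inequality and a union bound give the stated probability. From now on, fix batches for which $\mathcal E$ holds.

**Step 1: accuracy.** Every $\psi\in Q_\phi$ satisfies $\|p(\psi)-p(\phi)\|_\infty\le5\delta$. By Lemma 1,
$$\mathrm{TV}\big(p(\theta),p(\phi(\theta))\big)\le5K(K-1)\delta.$$
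Since $\ell_a(\theta)\in[0,1]$, the error of $\widehat{\mathrm{PR}}(\theta)$ is at most $\delta+5K(K-1)\delta\le5K^2\delta$.

**Step 2: number of batches.** Fix a partition $S^1,\dots,S^r$ attaining $r=\mathcal N(S,\delta)$. At the start of each iteration, define for $i\le r$ and $a\ne a'$
$$U_{iaa'}=\Big\{\theta\in U\cap S^i:\ b_{aa'}(\theta)<\min_{\psi\in P\cap S^i}b_{aa'}(\psi)\Big\},$$
with $\min\emptyset=+\infty$. These sets can only shrink as the algorithm runs.

They also cover $U$. This is clear on $S^i$ when $P\cap S^i$ is empty. Otherwise, take $\phi\in P\cap S^i$. The triangle inequality gives $P\cap S^i\subseteq Q_\phi$. A model in $U\cap S^i$ lying in none of the $U_{iaa'}$ would be enclosed by $Q_\phi$, and so would already have been removed.

Let $\lambda(0)=0$ and $\lambda(u)=1+\lfloor\log_2u\rfloor$ for $u\ge1$. Define
$$\Psi=\sum_{i}\sum_{a\ne a'}\lambda(|U_{iaa'}|).$$
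Initially $\Psi\le rK^2\log_2(2|S|)$.

Consider a set $U_{iaa'}$ of size $u\ge1$, sorted by increasing $b_{aa'}$. With probability at least $u/(2|U|)$, the next model is among its first $\lceil u/2\rceil$ members. In that case at most $\lceil u/2\rceil-1\le\lfloor u/2\rfloor$ members remain, so its term in $\Psi$ falls by at least one.

Because the sets cover $U$, each iteration decreases $\Psi$ by at least $1/2$ in conditional expectation. There are at most $|S|$ iterations and $\Psi\ge0$. The expected number of iterations is therefore at most $2rK^2\log_2(2|S|)$. ∎

### Proof of Lemma 2

Call $I\subseteq\mathcal A$ an *upper set* of $v\in\mathbb R^K$ if $v_a\ge v_{a'}$ whenever $a\in I$ and $a'\notin I$. Write $z(I)=\sum_{a\in I}z_a$. We first prove a standard consequence of substitutability (compare Berry et al., 2013):
$$F(x)(I)\ge F(y)(I)\quad\text{for every upper set }I\text{ of }x-y.\tag{6}$$

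We may assume that $I$ is nonempty and proper. Subtract a constant from $x$ so that $x\ge y$ on $I$ and $x\le y$ off $I$. Let $w$ equal $x$ on $I$ and $y$ off $I$. By (3), $F_a(w)\le F_a(y)$ for $a\notin I$, so $F(w)(I)\ge F(y)(I)$. Again by (3), $F_a(x)\ge F_a(w)$ for $a\in I$. This proves (6).

**Part (a).** Define the closed cone
$$\mathcal C_v=\{z:\ z(\mathcal A)=0,\ z(I)\ge0\text{ for every upper set }I\text{ of }v\}.$$
We claim that $z\in\mathcal C_v$ and $\langle v,z\rangle=0$ imply $z=0$.

Let $t_1>\dots>t_r$ be the distinct coordinates of $v$. Put $I_j=\{a:v_a\ge t_j\}$ and $I_0=\emptyset$. Summation by parts gives
$$0=\langle v,z\rangle=\sum_{j<r}(t_j-t_{j+1})z(I_j).$$
All terms are nonnegative, so every $z(I_j)$ vanishes. If $a\in I_j\setminus I_{j-1}$, then $I_{j-1}\cup\{a\}$ is an upper set, and hence $z_a\ge0$. The coordinates of $z$ sum to zero, which proves the claim.

For a subspace $W$, put $\mathcal C(W)=\bigcup_{v\in W}\mathcal C_v$. The cone $\mathcal C_v$ depends only on the weak ordering of the coordinates of $v$, so this is a finite union of closed cones. By the claim, the orthogonal projection $\Pi_W$ vanishes at no nonzero point of $\mathcal C(W)$. Compactness of the unit sphere gives $\gamma(W)\in[1,\infty)$ such that
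$$\|z\|_\infty\le\gamma(W)\|\Pi_Wz\|_2\qquad\text{for all }z\in\mathcal C(W).$$

For fixed $K$, the pair $(\dim W,\mathcal C(W))$ takes finitely many values. Fix one representative subspace for each value, and let $\gamma_K$ be the largest of their constants.

Now let $V$ be the span of the vectors $(b_{a0}(\theta)-b_{a0}(\theta'))_{a}$, and let $W$ be its representative. Then $\dim W\le d$. By (6), every difference $p(\theta)-p(\theta')$ lies in $\mathcal C(V)=\mathcal C(W)$. Thus
$$\|p(\theta)-p(\theta')\|_\infty\le\gamma_K\|\Pi_Wp(\theta)-\Pi_Wp(\theta')\|_2.$$
The points $\Pi_Wp(\theta)$ lie in the unit ball of $W$, which can be covered by $(1+4\gamma_K/\delta)^d$ balls of radius $\delta/(2\gamma_K)$. This proves (a) with $\Gamma_K=1+4\gamma_K$.

**Part (b).** We use two published results.

- The positivity sets of a translate of a $d$-dimensional vector space of real functions have VC dimension at most $d$ (Wenocur and Dudley, 1981).
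- In a probability space, a family of sets of VC dimension at most $d$ whose pairwise symmetric differences have measure at least $\rho\in(0,1]$ has at most $e(d+1)(2e/\rho)^d$ members (Haussler, 1995).

Let $\mu$ be the law of $(a,a',C)$, where $(a,a')$ is uniform on $\mathcal A^2$ and independent of the cost vector $C$. By the first result, the sets
$$E_\theta=\{(a,a',C):b_{aa'}(\theta)>C_a-C_{a'}\}$$
have VC dimension at most $d$. An agent's action is determined by these comparisons, including when there are ties. A union bound therefore gives
$$\|p(\theta)-p(\theta')\|_\infty\le K^2\mu(E_\theta\triangle E_{\theta'}).$$
Take a maximal packing with $\rho=\delta/(2K^2)$, and assign each model to a member within distance $\rho$. This gives
$$\mathcal N(\Theta,\delta)\le e(d+1)(4eK^2/\delta)^d\le(60K^2/\delta)^d.$$

**Part (c).** On one of the intervals, put $a\succeq a'$ if $b_{aa'}$ is nondecreasing. This relation is total and transitive, so we may list the actions in decreasing order. For $\theta>\theta'$, each initial segment $I$ of the list is an upper set of $B(\theta)-B(\theta')$. By (6), $p(\theta)(I)$ is nondecreasing in $\theta$.

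The vector of integers $\lfloor p(\theta)(I)/\delta\rfloor$, indexed by the $K-1$ nonempty proper initial segments, therefore takes at most $1+(K-1)/\delta\le K/\delta$ values. Between two models with the same value, each cumulative sum increases by an amount in $[0,\delta)$. Each coordinate of $p$ is a difference of consecutive cumulative sums, so it changes by less than $\delta$. Summing over the $s$ intervals proves (c). ∎

### Proof of Lemma 3

Choose $\theta$ with $\mathrm{PR}(\theta)\le t-1/J$. Suppose first that $\ell_1(\theta)\le\ell_0(\theta)$, and round $p_1(\theta)$ down to a grid point $q$. Then $R(\theta,q)\le\mathrm{PR}(\theta)+1/J\le t$.

The maximizer $\theta'$ selected for $q$ therefore exists and has $b(\theta')\ge b(\theta)$. Hence $p_1(\theta')\ge q$. Since $R(\theta',\cdot)$ is nonincreasing,
$$\mathrm{PR}(\theta')=R(\theta',p_1(\theta'))\le R(\theta',q)\le t.$$

If $\ell_1(\theta)>\ell_0(\theta)$, round up and let $\theta'$ be the selected minimizer. Then $p_1(\theta')\le q$ and $R(\theta',\cdot)$ is nondecreasing, so the same inequality holds. ∎

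### Proof of Theorem 1

Let $e_k=\mathbb E|u_k-\mathrm{PR}^\star|$, and let $g_k$ be the expected average excess risk over the complete episode $k$.

**Step 1: the candidates.** Condition on the past. Let $j$ be the largest index in $\{0,\dots,k\}$ with $|u_{k-1}-\mathrm{PR}^\star|\le2^{-j}$. It exists because both numbers lie in $[0,1]$. Either $j=k$ or $2^{-j}<2|u_{k-1}-\mathrm{PR}^\star|$.

Since $2^{-j}=16/J_j$, some integer $i$ with $|i|\le18$ satisfies
$$\mathrm{PR}^\star+1/J_j<u_{k-1}+i/J_j\le\mathrm{PR}^\star+2/J_j.$$
By Lemma 3, $H_k$ is nonempty and
$$\min_{H_k}\mathrm{PR}-\mathrm{PR}^\star\le\frac{2^{-j}}8\le\frac{2^{-k}}8+\frac{|u_{k-1}-\mathrm{PR}^\star|}4.$$
Also $|H_k|\le74\sum_{j=0}^k(J_j+1)\le51^2\,2^k$.

**Step 2: a contraction.** The expected regret of MOSS per round is at most $49\sqrt{|H_k|/8^k}\le2499\cdot2^{-k}$. This bound holds trivially if there are more arms than rounds. Combining it with Step 1 gives
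$$g_k\le e_{k-1}/4+2500\cdot2^{-k}.$$

The difference $u_k-\mathrm{PR}^\star$ is the average excess risk, which is nonnegative, plus an average of $8^k$ martingale differences bounded by one. Hence
$$e_k\le g_k+8^{-k/2}\le e_{k-1}/4+2501\cdot2^{-k}.$$
Starting from $e_0\le1$, induction gives $e_k\le5002\cdot2^{-k}$ and $g_k\le5002\cdot2^{-k}$.

**Step 3: summation.** If round $M$ falls in episode $k^*$, then $8^{k^*-1}\le M$. Completing this episode can only increase the regret, so
$$\mathbb E\,\mathrm{Reg}(M)\le\sum_{k\le k^*}8^kg_k\le5002\sum_{k\le k^*}4^k\le cM^{2/3}.\qquad\blacksquare$$

### Proof of Theorem 2

**Step 1: the good event.** For the analysis, continue the algorithm for $M$ complete episodes. These contain the first $M$ rounds. Let $\mathcal E_k$ be the event of Proposition 1 in episode $k$, and let $P_k$ be the set deployed in that episode. Given the earlier episodes, $\mathcal E_k$ fails with probability at most
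$$2|\Theta|(K+|\Theta|)e^{-2\Lambda}\le M^{-2}.$$
The event that some $\mathcal E_k$ fails therefore contributes at most $1$ to the expected regret.

Suppose $\mathcal E_1,\dots,\mathcal E_k$ hold. The estimates in each episode $j\le k$ have error at most $2^{-j}$, so an optimal model $\theta^\star$ is never eliminated. Every $\theta\in S_{k+1}$ then satisfies
$$\mathrm{PR}(\theta)\le\widehat{\mathrm{PR}}(\theta^\star)+3\cdot2^{-k}\le\mathrm{PR}^\star+4\cdot2^{-k}.$$
Thus $S_{k+1}\subseteq\Theta_{k+1}$. Also $S_1=\Theta_1$.

**Step 2: proof of (4).** When all the good events hold, each round in an episode after $k_0$ costs at most $4\cdot2^{-k_0}$. An episode $k\le k_0$ costs at most $8\cdot2^{-k}n_k|P_k|$.

We have $n_k\le50K^4\Lambda4^k$ and $\log_2(2|\Theta|)\le3\Lambda/2$. Apply Proposition 1 conditionally on the earlier episodes, on the event $\mathcal E_1\cap\dots\cap\mathcal E_{k-1}$. The expected contribution of episode $k$ is at most
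$$8\cdot2^{-k}\cdot50K^4\Lambda4^k\cdot3K^2\Lambda\,\mathcal N(\Theta_k,\delta_k).$$
Summing over $k\le k_0$ proves (4).

**Step 3: proof of (5).** By Lemma 2, $\mathcal N(\Theta_k,\delta_k)\le(5K^2\Gamma2^k)^d$. Here $\Gamma=\Gamma_K$ in general, and $\Gamma=60K^2$ for random-cost maps. Put
$$\varepsilon=\big\{K^6\Lambda^2(5K^2\Gamma)^d/M\big\}^{1/(d+2)},$$
and note that $\varepsilon M\ge1$.

If $\varepsilon\ge1$, the regret is at most $\varepsilon M$. Otherwise, choose $k_0$ with $\varepsilon\le2^{-k_0}<2\varepsilon$. Then (4) gives
$$\mathbb E\,\mathrm{Reg}(M)\le1+8\varepsilon M+2400M\varepsilon^{d+2}\varepsilon^{-(d+1)}\le2409\,\varepsilon M.$$
This is (5). For random-cost maps, the power of $K$ in $\varepsilon$ is $(4d+6)/(d+2)\le4$. ∎

### Proof of Corollary 1

Partition $[-L,L]^K\times[0,1]^K$ into boxes with side $h=(LM)^{-1/\alpha}$ in the first $K$ coordinates and side $1/M$ in the others. For each box containing some point $(B(\theta),(\ell_a(\theta))_a)$, keep one such $\theta$. The resulting subclass $\Theta'$ satisfies
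$$\log|\Theta'|\le K\log\{(2L/h+1)(M+1)\}.$$
Risks within a box differ by at most $Lh^\alpha+1/M=2/M$. Restricting to $\Theta'$ therefore adds at most $2$ to the regret. It does not increase the benefit rank or $\mathcal N$, so Theorem 2 applies. ∎

### Proof of Theorem 3

**Step 1: a testing bound.** We use the standard argument of Auer et al. (2002). Let $\mathbf e_a$ be the unit vector of action $a$, and let $|\Theta|\ge4$. Suppose there are responses $p^\circ$ and $p^y$, $y\in\Theta$, and two actions $a^+,a^-$, such that
$$p^y(\theta)=p^\circ(\theta)+\varepsilon\mathbf 1\{\theta=y\}(\mathbf e_{a^+}-\mathbf e_{a^-}),\qquad p^y_{a^\pm}(y)\ge\rho,\qquad M\varepsilon^2\le\frac{\rho|\Theta|}{16}.\tag{7}$$
Take $Z=A$ and
$$\ell(\theta;a)=\tfrac12\big(1+p^\circ_{a^+}(\theta)-\mathbf 1\{a=a^+\}\big)\in[0,1].$$
Under $p^y$, the risk is $\frac12-\frac\varepsilon2\mathbf 1\{\theta=y\}$.

Let $T_y$ be the number of deployments of $y$. Bounding relative entropy by the chi-square divergence gives $\mathrm{KL}(p^\circ(y)\|p^y(y))\le2\varepsilon^2/\rho$. The chain rule and Pinsker's inequality then give
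$$\mathbb E_yT_y\le\mathbb E_\circ T_y+M\sqrt{\varepsilon^2\,\mathbb E_\circ T_y/\rho}.$$
Average over $y$, using $\sum_yT_y=M$ and Jensen's inequality:
$$\frac1{|\Theta|}\sum_y\mathbb E_yT_y\le\frac M{|\Theta|}+M\sqrt{\frac{M\varepsilon^2}{\rho|\Theta|}}\le\frac M2.$$
Hence some $y$ has $\mathbb E_y\mathrm{Reg}(M)\ge\varepsilon M/4$. It remains to realize (7) in each class.

**Step 2: part (a).** Let $N=\lceil4M^{1/(d+2)}\rceil$, and set
$$\Theta=\{1/N,2/N,\dots,1\}^d\times\{0\}^{K-1-d},\qquad B(\theta)=(0,\theta).$$
The benefit rank is $d$, and $|\Theta|=N^d\le5^dM$. Let $F^\circ_a(x)=e^{x_a}/\sum_{a'}e^{x_{a'}}$ and $\kappa=e^{-4}/K$. Define
$$h_y(x)=\Big(\frac1N-\max_{1\le j<K}|x_j-x_0-y_j|\Big)_+,\qquad F^y=F^\circ+\kappa^2h_y\,(\mathbf e_1-\mathbf e_0).$$

On the support of $h_y$ we have $|x_j-x_0|\le2$ for all $j$. There, $F^\circ_a\ge\kappa$ and $F^y_a\ge\kappa/2$ for every $a$. Thus $F^y$ takes values in the simplex. It is unchanged by adding a constant to $x$, and its Lipschitz constant is bounded in terms of $K$.

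For $a'\ne a$ we have $\partial_{a'}F^\circ_a=-F^\circ_aF^\circ_{a'}$. This is negative everywhere, and at most $-\kappa^2$ on the support of $h_y$. Since $h_y$ is 1-Lipschitz in each coordinate, $F^y_a$ is nonincreasing in $x_{a'}$. So $F^y$ satisfies (3).

Finally, $h_y(B(\theta))=\mathbf 1\{\theta=y\}/N$. Since $N^{d+2}\ge M$ and $32\kappa^3\le1$, condition (7) holds with $\varepsilon=\kappa^2/N$ and $\rho=\kappa/2$. Step 1 proves (a).

**Step 3: agents with ordered priorities.** For (b) and (c), fix an integer $N\ge4$. Let $\Theta=\{1,\dots,N\}^d$ and $s_j=(4N)^{-j}$. Label $2d$ of the actions $(j,\pm)$, $1\le j\le d$, and set
$$B_{(j,\pm)}(\theta)=\pm s_j\theta_j.$$
Any other action has benefit zero. The benefit rank is $d$, and $\|B(\theta)\|_\infty\le1/4$.

Let $\mathcal H=\{1/2,3/2,\dots,N+1/2\}$. An agent's *type* is a pair $(t,\sigma)\in\mathcal H^d\times\{\pm1\}^{d-1}$. Its base costs are

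- $\sigma_js_jt_j$ for action $(j,\sigma_j)$, when $j<d$;
- $\pm s_dt_d$ for actions $(d,\pm)$;
- $2$ for every other action.

Actions with base cost $2$ have negative utility. Each of the others has utility $\pm s_j(\theta_j-t_j)$, whose absolute value lies in $[s_j/2,Ns_j]$. Since $Ns_{j+1}=s_j/4$, the agent acts as follows.

- It takes $(j,\sigma_j)$ for the first $j<d$ with $\sigma_j(\theta_j-t_j)>0$.
- If there is no such $j$, it takes $(d,\operatorname{sign}(\theta_d-t_d))$.

The winning margin is at least $s_d/4$. Add independent uniform noise on $[0,s_d/8]$ to each cost. The costs become absolutely continuous, and no choice on $\Theta$ changes.

Suppose $\sigma$ is uniform and independent of $t$. Given $t$, the indicators
$$\xi_j=\mathbf 1\{\sigma_j(\theta_j-t_j)<0\},\qquad j<d,$$
are independent fair bits. It follows that
$$\Pr\{A=(j,\pm)\}=2^{-\min(j,d-1)}\Pr\{\pm(\theta_j-t_j)>0\},\qquad1\le j\le d.\tag{8}$$
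Thus the response depends only on the marginal laws of the $t_j$. Let $\nu^\circ$ be the uniform law on all types.

**Step 4: changing the response at one model.** For $y\in\Theta$, define a law $\nu^y$ on types as follows.

- With probability $1-2/(N+1)$, draw $t$ uniformly from $\prod_j(\mathcal H\setminus\{y_j\pm1/2\})$, and draw $\sigma$ uniformly and independently.
- With probability $2/(N+1)$, set $t=y+\tau/2$. Here $(\tau,\sigma)\in\{\pm1\}^d\times\{\pm1\}^{d-1}$ has density $1+\chi$ with respect to the uniform law, where
$$\chi=\tau_d\prod_{j<d}\sigma_j\tau_j.$$

The function $1+\chi$ is a density, because $\chi\in\{\pm1\}$ has mean zero.

If $1+\chi$ were replaced by $1$, each $t_j$ would be uniform on $\mathcal H$, and $\sigma$ would be uniform and independent of $t$. By (8), the response would equal that of $\nu^\circ$. Therefore
$$\Pr\nolimits_{\nu^y}(A=a)-\Pr\nolimits_{\nu^\circ}(A=a)=\frac2{N+1}\,\mathbb E[\chi\mathbf 1\{A=a\}],$$
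where the expectation is over uniform $(\tau,\sigma)$ with $t=y+\tau/2$.

Unless $a=(d,\pm)$, the event $\{A=a\}$ does not depend on $\tau_d$, so the expectation is zero. For $a=(d,-)$, it factors as
$$\mathbb E[\tau_d\mathbf 1\{\theta_d<t_d\}]\ \prod_{j<d}\mathbb E[\sigma_j\tau_j\xi_j].$$
If $\theta_j\ne y_j$, the sign of $\theta_j-t_j$ does not depend on $\tau_j$, and the $j$th factor vanishes. If $\theta_j=y_j$, then $\theta_j-t_j=-\tau_j/2$, and the $j$th factor equals $1/2$. Both statements hold for $j=d$ as well.

The product is therefore $2^{-d}\mathbf 1\{\theta=y\}$. Since probabilities sum to one, action $(d,+)$ undergoes the opposite change.

**Step 5: parts (b) and (c).** Fix $w\in(0,1/2]$. With probability $w$, draw an agent from $\nu^\circ$ or $\nu^y$ as above. Otherwise, choose one of $(d,\pm)$ uniformly. Give it base cost $0$, give every other action base cost $2$, and add independent uniform noise on $[0,1]$ to all costs. Such an agent takes the chosen action under every $\theta\in\Theta$.

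The resulting random-cost maps satisfy the first two conditions of (7), with $a^+=(d,-)$, $a^-=(d,+)$, and
$$\rho=\frac14,\qquad\varepsilon=\frac{w\,2^{1-d}}{N+1}.$$

Let $\alpha=0$ for (b), and let $\alpha$ be the given exponent for (c). Choose
$$w=s_d^\alpha/2,\qquad N=\big\lceil4M^{1/(d+2+2d\alpha)}\big\rceil.$$
Then $|\Theta|\le5^dM$, $\varepsilon\le N^{-1-d\alpha}/2$ and $N^{d+2+2d\alpha}\ge16M$. Hence $M\varepsilon^2\le N^d/64$, which is the last condition of (7). Step 1 gives expected regret at least
$$\frac{\varepsilon M}4=\frac{2^{-d}(4N)^{-d\alpha}M}{4(N+1)}\ge c'_KM^{(d+1+d\alpha)/(d+2+2d\alpha)}.$$
Taking $\alpha=0$ proves (b).

For (c), it remains to check the Hölder condition. Each difference $C_a-C_{a'}$ is a mixture of a law with density at most $8/s_d$, of weight $w$, and a law with density at most $1$. An interval of length $h$ therefore has probability at most
$$w\min(1,8h/s_d)+\min(1,h)\le w(8h/s_d)^\alpha+h^\alpha\le5h^\alpha.\qquad\blacksquare$$

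### Proof of Proposition 2

Choose $2^{M+1}$ disjoint closed intervals $[l_i,r_i]\subset[0,1]$ of positive length. In instance $i$, let $C=(-l_i,0,r_i)$ almost surely. The utilities are $(l_i-\theta,\,0,\,\theta-r_i)$. The agent takes action $0$ to the left of the interval, action $2$ to its right, and action $1$ in its interior. Thus $\mathrm{PR}^\star=0$.

Fix the algorithm's random seed. There are fewer than $2^M$ histories of length less than $M$ consisting only of actions $0$ and $2$, and each determines one deployed model. At least half of the intervals contain none of these models. On each such instance, induction on the round shows that the algorithm never deploys a model in the interval, so its regret is $M$. Averaging over the seed and over $i$ proves the claim. ∎
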